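# The Minimax Bias of One-Period OD Matrix Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the flows from two or more input channels to two or more output channels are independent Poisson variables, and that only the total on each channel is recorded. Vanderbei and Iannone proposed tracking the OD (origin-destination) matrix of such a system by averaging estimates that are each computed from a single period, and conjectured that a randomly started EM algorithm gives an unbiased estimate. We show that no one-period estimator is unbiased, and we determine how small the bias can be made. Over all OD matrices of total rate at most $s$, the least possible worst-case bias in an entry is

$$\frac s4-\sqrt{\frac{s}{2\pi}}+O(1),$$

whatever the numbers of channels. The lower bound covers randomized, negative and unbounded estimators, and an explicit estimator attains it. If the matrix may change arbitrarily within this class from period to period, the same quantity is the limiting minimax error in estimating the time average of an entry, even for procedures that use the whole history.

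Key words: OD matrix estimation, EM algorithm, minimax bias, ultrahyperbolic equation.

## 1 Introduction.

We consider a system with a set $I$ of input channels and a set $J$ of output channels, where $|I|,|J|\ge2$. During one observation period, $Y_{ij}$ items enter on $i$ and leave on $j$. The $Y_{ij}$ are independent Poisson variables, and their means form the unknown OD matrix $\Lambda=(\lambda_{ij})$. The observer sees only

$$X_i=\sum_j Y_{ij},\qquad Z_j=\sum_i Y_{ij}.$$

Vanderbei and Iannone [12] maintain a running estimate

$$\tilde\Lambda^{(k+1)}=(1-q)\tilde\Lambda^{(k)}+q\,\delta(X^{(k)},Z^{(k)}),\qquad 0<q\le 1, \tag{1.1}$$

in which $\delta$ uses the counts of the current period alone. They take $\delta$ to be the output of the EM algorithm, in the hope that averaging will make up for the weakness of each single estimate. When $\Lambda$ is constant, the mean of (1.1) converges to $\mathbf E_\Lambda\delta$. Hence, the scheme can succeed only if $\delta$ has small bias. Conjecture 8 of [12] asserts that the bias vanishes when EM is started uniformly at random in the polytope of nonnegative matrices with margins $(X,Z)$.

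In this paper, we ask how much could be gained by replacing EM with the best estimator of any kind. Let $\Theta_s$ be the set of nonnegative matrices whose entries sum to at most $s$, and put

$$B(s)=\inf_\delta\ \sup_{\Lambda\in\Theta_s}\bigl|\mathbf E_\Lambda\,\delta(X,Z)-\lambda_{11}\bigr|. \tag{1.2}$$

The infimum is over all real-valued functions $\delta$, which may depend on $s$. Our main result (Theorems 6 and 10) is that

$$B(s)=\frac s4-\sqrt{\frac s{2\pi}}+O(1), \tag{1.3}$$

with an absolute implied constant. The leading term is already attained by the independence table $X_iZ_j/N$, where $N$ is the total count. This is the EM fixed point that [12] recommends avoiding. If the bias is summed over all entries, then to first order no estimator has a better worst case than the zero matrix.

Earlier negative results for a single table concern the likelihood. Plackett [10] found it inconclusive for $2\times2$ tables, and Forcina [5] treats larger tables and argues informally that its maximizer is inconsistent. The northwest-corner estimator is shown to be biased in [12]. We know of no earlier bound on the bias that applies to all estimators.

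Such a bound does not follow from the fact that different matrices share their margins. Indeed, $\mathrm{Cov}(X_i,Z_j)=\lambda_{ij}$, so the law of $(X,Z)$ determines $\Lambda$ (see [13, 6] for general networks). Two periods with a common $\Lambda$ even give the unbiased estimator $(X_i-X_i')(Z_j-Z_j')/2$.

The obstruction for one period is a differential equation, which we derive in Section 2. Section 3 relates $B(s)$ to systems that evolve in time. Sections 4 and 5 prove the two halves of (1.3), and Section 6 gives an example that yields an explicit bound for every $s$.

### 1.1 Notations and Definitions

As in [12], we write $|\Lambda|=\sum\lambda_{ij}$, $\Lambda^R=\prod\lambda_{ij}^{r_{ij}}$ and $R!=\prod r_{ij}!$. We let $E_{ij}$ denote a matrix unit, $\partial_{ij}=\partial/\partial\lambda_{ij}$, and $\|\Delta\|_1=\sum|\Delta_{ij}|$.

A *one-period estimator* is any function of $(X,Z)$. The *bias* of a matrix-valued estimator is $\beta(\Lambda)=\mathbf E_\Lambda\delta-\Lambda$, and it is regarded as infinite where $\delta$ is not integrable. A randomized estimator can be averaged over its auxiliary randomness without changing its mean, so it needs no separate treatment.

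For $2\times2$ matrices, we use the coordinates $(t,c,u,v)$ defined by

$$\lambda_{11},\lambda_{22}=\frac{t+c}4\pm\frac u2,\qquad \lambda_{12},\lambda_{21}=\frac{t-c}4\pm\frac v2. \tag{1.4}$$

Thus $t=|\Lambda|$, and

$$\partial_{11},\partial_{22}=\partial_t+\partial_c\pm\partial_u,\qquad \partial_{12},\partial_{21}=\partial_t-\partial_c\pm\partial_v .$$

The coordinates $t$, $u$ and $v$ are the means of the observable quantities

$$N,\qquad U=Y_{11}-Y_{22}=X_1+Z_1-N,\qquad V=Y_{12}-Y_{21}=X_1-Z_1 .$$

All of the difficulty therefore lies in estimating $c$.

## 2 A Differential Equation for the Mean of an Estimator

In this section, we show that the mean of every one-period estimator satisfies the same linear equations.

**Lemma 1** *Suppose that $\delta$ is integrable at each point of an open set $\Omega$ of positive matrices. Then $F(\Lambda)=\mathbf E_\Lambda\delta$ is smooth on $\Omega$ and, for all $i,i',j,j'$,*

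$$(1+\partial_{ij})(1+\partial_{i'j'})F=(1+\partial_{ij'})(1+\partial_{i'j})F. \tag{2.1}$$

**Proof.** Write $\delta(R)$ for the value of $\delta$ at the margins of $R$. Then

$$e^{|\Lambda|}F(\Lambda)=\sum_R\delta(R)\frac{\Lambda^R}{R!}.$$

The series converges absolutely on $\Omega$. Each point of $\Omega$ is strictly smaller in every entry than some other point of $\Omega$, so we may differentiate term by term. Applying $\partial_{ij}$ replaces $\delta(R)$ by $\delta(R+E_{ij})$. Since $E_{ij}+E_{i'j'}$ and $E_{ij'}+E_{i'j}$ have the same margins, (2.1) follows. □

**Remark:** The equations satisfied by $e^{|\Lambda|}F$ are familiar from the theory of hypergeometric polynomials [11]. In the $2\times2$ case they reduce to John's ultrahyperbolic equation [7].

**Corollary 2** *No one-period estimator of $\lambda_{11}$ is unbiased on a nonempty open set of matrices. In particular, Conjecture 8 of [12] is false.*

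**Proof.** For $F=\lambda_{11}$, $(i,j)=(1,1)$ and $(i',j')=(2,2)$, the two sides of (2.1) differ by $1$. □

The next theorem is a quantitative version that applies in any part of the parameter space.

**Theorem 3** *Let $\Lambda$ and $\Lambda+\Delta$ be nonnegative matrices with the same margins, let $b>0$, and put*

$$\Omega=\{\Lambda+\theta\Delta+S:\ 0\le\theta\le1,\ S\in(0,b)^{I\times J}\}.$$

*In every norm, the bias of every one-period estimator satisfies*

$$\sup_\Omega\|\beta\|\ \ge\ \frac{\|\Delta\|}{2+8\|\Delta\|_1/b^2}.$$

**Proof.** We may assume that $M=\sup_\Omega\|\beta\|$ is finite. Since $\Delta$ has zero margins,

$$\Delta=\sum_{i\ne1,\,j\ne1}\Delta_{ij}(E_{11}+E_{ij}-E_{1j}-E_{i1}).$$

Write $\partial_\Delta$ for the derivative in the direction $\Delta$. Summing the corresponding instances of (2.1) gives

$$-\Delta=\partial_\Delta\beta+\sum_{i\ne1,\,j\ne1}\Delta_{ij}(\partial_{11}\partial_{ij}-\partial_{1j}\partial_{i1})\beta .$$

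Evaluate this at $\Lambda+\theta\Delta+S$. Average over $\theta\in[0,1]$ and over $S$ in a closed cube of side $b'<b$ inside $(0,b)^{I\times J}$. The first term on the right becomes an average of differences of two values of $\beta$. Each mixed derivative becomes $(b')^{-2}$ times an average of alternating sums of four values. Hence,

$$\|\Delta\|\le2M+8M\|\Delta\|_1/(b')^2,$$

and we let $b'\to b$. □

For instance, fix distinct nonnegative matrices $P$ and $P'$ with equal margins, and take $b=s^{2/3}$. Then every estimator has bias at least $(\frac12-o(1))\,s\|P-P'\|$ somewhere within distance $O(s^{2/3})$ of the segment from $sP$ to $sP'$. Thus, bias proportional to the traffic is not confined to extreme OD matrices.

## 3 Evolving Systems

A running estimate is meant for a matrix that changes over time. Suppose that periods $1,\dots,K$ are independent and have arbitrary OD matrices $\Lambda^{(1)},\dots,\Lambda^{(K)}\in\Theta_s$. Let

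$$R_K(s)=\inf_{\hat\lambda}\ \sup_{\Lambda^{(1)},\dots,\Lambda^{(K)}}\mathbf E\Bigl|\hat\lambda-\frac1K\sum_k\lambda^{(k)}_{11}\Bigr|,$$

where $\hat\lambda$ may use the margins of all $K$ periods in any way.

**Theorem 4** *For every $K$, we have $R_K(s)\ge B(s)-s/(2\sqrt K)$. Moreover, $R_K(s)\to B(s)$ as $K\to\infty$, and this limit is approached by averages of one-period estimators.*

Call two probability measures on $\Theta_s$ *indistinguishable* if drawing $\Lambda$ from either one produces the same law for $(X,Z)$. The proof rests on the following lemma. Its last part is the usual duality between uniform approximation and pairs of priors (see, e.g., [9]).

**Lemma 5**

*(a) $B(s)$ does not depend on $I$ and $J$.*

*(b) The infimum in (1.2) may be restricted to estimators with finite support.*

*(c) The largest difference between the means of $\lambda_{11}$ under two indistinguishable measures is $2B(s)$.*

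**Proof.** (a) Merge all rows except the first, and all columns except the first. This gives a $2\times2$ Poisson table with observable margins and with the same $\lambda_{11}$ and $|\Lambda|$. Conversely, $\Theta_s$ contains the matrices of total at most $s$ that are supported on a $2\times2$ block.

(b) Suppose that $F=\mathbf E\delta$ is within $M$ of $\lambda_{11}$ on $\Theta_s$. For $0<\theta<1$,

$$\mathbf E_\Lambda[\theta^N\delta]=e^{-(1-\theta)|\Lambda|}F(\theta\Lambda),$$

and this is within $M+(1-\theta)s(1+s)$ of $\lambda_{11}$. Each point of the compact set $\theta\Theta_s$ has a neighborhood dominated entrywise by a point of $\Theta_s$. Hence, the series for $\mathbf E_\Lambda[\theta^N\delta]$ converges uniformly on $\Theta_s$. Now take $\theta$ close to $1$ and truncate at a large value of $N$.

(c) A bounded estimator has the same mean under two indistinguishable measures. By (b), the difference in question is therefore at most $2B(s)$.

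Also by (b), $B(s)$ is the distance in $C(\Theta_s)$ from $\lambda_{11}$ to the span of the likelihoods $L_{m,n}(\Lambda)=\mathbf P_\Lambda(X=m,Z=n)$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of total variation at most $2$ that annihilates every $L_{m,n}$ and satisfies $\int\lambda_{11}\,d\sigma=2B(s)$. The $L_{m,n}$ are nonnegative and sum to $1$, so $\sigma$ has total mass zero. Thus, $\sigma$ is a difference of two probability measures, and these are indistinguishable. □

**Proof of Theorem 4.** Draw the $\Lambda^{(k)}$ independently from one or the other of the measures in Lemma 5(c). The law of $\hat\lambda$ is the same in both cases. Therefore, in one of them its expected distance from the mean of $\lambda_{11}$ is at least $B(s)$. The expected distance of the time average from that mean is at most $s/(2\sqrt K)$. This proves the lower bound.

Conversely, Lemma 5(b) provides a bounded $\delta$ with bias at most $B(s)+\varepsilon$. Its average over the $K$ periods has expected error at most $B(s)+\varepsilon+\sup|\delta|/\sqrt K$. □

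## 4 The Lower Bound

In this section, we prove the harder half of (1.3).

**Theorem 6** $\displaystyle B(s)\ge\frac s4-\sqrt{\frac s{2\pi}}-O(1).$

We may assume that $s$ is large and, by Lemma 5(a), that the table is $2\times2$. Integrals are taken with respect to $dt\,dc\,du\,dv$. Put

$$\mathcal D=(1+\partial_{11})(1+\partial_{22})-(1+\partial_{12})(1+\partial_{21}).$$

Its adjoint is

$$\mathcal D^*=(1-\partial_{11})(1-\partial_{22})-(1-\partial_{12})(1-\partial_{21})=-4\partial_c+\mathcal U,$$

where $\mathcal U=4\partial_t\partial_c-\partial_u^2+\partial_v^2$.

If $\delta$ has finite support, then its mean $F$ is entire and $\mathcal D(\lambda_{11}-F)=1$ by Lemma 1. Integrating by parts and using Lemma 5(b), we obtain

$$\int\phi\ \le\ B(s)\int|\mathcal D^*\phi| \tag{4.1}$$

for every $\phi\in C^2(\mathbb R^4)$ that vanishes outside $\Theta_s$.

To reach an error of $O(1)$, we need a test function that is optimal up to a factor $1+O(1/s)$. We construct it by cutting off an exact solution of $\mathcal D^*\psi=0$ near the boundary of the orthant. The next two lemmas supply the solution and the cutoff. The solution is an ultrahyperbolic analogue of Bateman's progressive waves [2].

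Let $r=s+\sqrt s$. Let $g(x)=x^3e^{-x/2}/96$ for $x\ge0$ and $g(x)=0$ for $x<0$. This is a $C^2$ probability density with mean $8$, and $g'\ge-g/2$. For $|c|<r$, define

$$Q=\frac{u^2}{r-c}+\frac{v^2}{r+c},\qquad \psi=\frac{e^{-Q}\,g(s-t-Q)}{\pi\sqrt{r^2-c^2}}.$$

**Lemma 7**

*(a) For each fixed $c$, the function $\psi$ is the joint density of*

$$t=s-\Gamma-\frac{\xi_1^2+\xi_2^2}2,\qquad u=\sqrt{\frac{r-c}2}\,\xi_1,\qquad v=\sqrt{\frac{r+c}2}\,\xi_2,$$

*where $\xi_1,\xi_2$ are standard normal, $\Gamma$ has density $g$, and the three are independent.*

*(b) $\mathcal D^*\psi=0$.*

*(c) If $0\le c\le s$ and $Q\le\sqrt s/16$, then $(1-\partial_{12})\psi\ge\psi/4$ and $(1-\partial_{21})\psi\ge\psi/4$.*

**Proof.** Part (a) follows from $Q=(\xi_1^2+\xi_2^2)/2$. For the other parts, write $\psi=e^t\rho(c)\Phi(w)$, where

$$w=t+Q,\qquad \rho(c)=\frac1{\pi\sqrt{r^2-c^2}},\qquad \Phi(w)=e^{-w}g(s-w).$$

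Since $(1-\partial_{ij})(e^tf)=-e^t\partial_{ij}f$ and $w_t=1$, we have

$$e^{-t}\mathcal D^*\psi=\mathcal U(\rho\Phi)=\rho\,\Phi''\,(4w_c-w_u^2+w_v^2)+\Phi'\,(4\rho'+\rho\,\mathcal Uw).$$

The first bracket vanishes because

$$w_c=\frac{u^2}{(r-c)^2}-\frac{v^2}{(r+c)^2},\qquad w_u=\frac{2u}{r-c},\qquad w_v=\frac{2v}{r+c}.$$

The second vanishes because $\mathcal Uw=-4c/(r^2-c^2)=-4\rho'/\rho$. This proves (b).

Next, the two quantities in (c) are

$$e^t\left[\rho'\Phi-\rho\,\Phi'\left(\Bigl(1\pm\frac v{r+c}\Bigr)^2-\frac{u^2}{(r-c)^2}\right)\right].$$

Here $\rho'\ge0$ because $c\ge0$, and $-\Phi'\ge\Phi/2$ because $g'\ge-g/2$. Since $r\pm c\ge\sqrt s$, the bound on $Q$ shows that $|u|/(r-c)$ and $|v|/(r+c)$ are at most $1/4$. The inner bracket is therefore at least $9/16-1/16=1/2$, and (c) follows. □

For the cutoff, let $\zeta$ be the distribution function with density $140x^3(1-x)^3$ on $[0,1]$. Put

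$$\ell=s^{1/4},\qquad z(x)=\zeta\Bigl(\frac{x-2}\ell\Bigr),\qquad \eta(x,y)=\zeta(x)\,\zeta(y)\,z(x+y).$$

The function $\eta$ is $C^2$, takes values in $[0,1]$, and is nondecreasing in each variable. It vanishes unless $x,y>0$, and it equals $1$ when $x,y\ge1$ and $x+y\ge\ell+2$.

**Lemma 8** *The function $(\eta_x+\eta_y)/4-\eta_{xy}$ is nonnegative when $x+y\ge18$, and it is $O(1/s)$ uniformly when $x+y\le18$.*

**Proof.** The product $\zeta'(x)\zeta'(y)z(x+y)$ is identically zero. Hence, the function equals

$$\bigl(\zeta'(x)\zeta(y)+\zeta(x)\zeta'(y)\bigr)\Bigl(\frac z4-z'\Bigr)+\zeta(x)\zeta(y)\Bigl(\frac{z'}2-z''\Bigr),$$

with $z$ and its derivatives evaluated at $x+y$.

Since $\zeta'(x)/x^3$ is nonincreasing for $x>0$, we have $x\zeta'\le4\zeta$ and $x\zeta''\le3\zeta'$. It follows that $z'\le z/4$ and $z''\le z'/2$ on $[18,\infty)$, which gives the first claim.

For $x\ge0$, the functions $\zeta,\zeta',\zeta''$ are $O(x^4)$, $O(x^3)$ and $O(x^2)$, respectively. Hence, $z,z',z''$ are all $O(\ell^{-4})=O(1/s)$ on $(-\infty,18]$. □

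**Proof of Theorem 6.** Let

$$\phi=\psi\cdot\eta(\lambda_{12},\lambda_{21})\cdot\eta(\lambda_{11},\lambda_{22})$$

for $|c|<r$, and let $\phi=0$ elsewhere. This function vanishes unless $\Lambda\ge0$ and $t\le s$, in which case $|c|\le s<r$. Hence, it is admissible in (4.1). We estimate the two integrals in turn.

*The integral of $\phi$.* Use the representation in Lemma 7(a), with the same $(\xi_1,\xi_2,\Gamma)$ for all $c$. Then $t$ does not depend on $c$ and has mean $s-9$. Also, $|u|\le\sqrt r|\xi_1|$ and $|v|\le\sqrt r|\xi_2|$. By (1.4), both cutoffs equal $1$ whenever

$$-t+4+2\max(\sqrt r|\xi_1|,\ell)\ \le\ c\ \le\ t-4-2\max(\sqrt r|\xi_2|,\ell).$$

Every such $c$ lies in $(-r,r)$, so $\int\phi$ is at least the expected length of this interval. Furthermore,

$$\mathbf E\max(\sqrt r|\xi_1|,\ell)\le\sqrt{2r/\pi}+\ell\,\mathbf P(|\xi_1|\le\ell/\sqrt r)=\sqrt{2s/\pi}+O(1).$$

Therefore,

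$$\int\phi\ge2s-4\sqrt{2s/\pi}-O(1). \tag{4.2}$$

*The integral of $|\mathcal D^*\phi|$.* Exchanging the two columns sends $(c,u,v)$ to $(-c,v,u)$. This preserves $\phi$ and changes the sign of $\mathcal D^*$, so it suffices to consider the half-space $c\ge0$. Each term of $\mathcal U\phi$ is a derivative in $t$, $u$ or $v$ and integrates to zero there. Hence, by Lemma 7(a),

$$\int_{c\ge0}\mathcal D^*\phi=4\int\phi\big|_{c=0}\,dt\,du\,dv\le4. \tag{4.3}$$

It remains to show that the negative part of $\mathcal D^*\phi$ has integral $O(1/s)$ over $\Theta_s\cap\{c\ge0\}$.

First, consider the points at which $Q>\sqrt s/16$ or $t<s/2$. Throughout $\Theta_s$ we have $r\pm c\ge\sqrt s$, so the formula for $\psi$ gives

$$|\mathcal D^*\phi|\le s^{O(1)}e^{-(Q+s-t)/2}.$$

At the points in question, this is at most $s^{O(1)}e^{-\sqrt s/32}$. Since $\Theta_s$ has volume $O(s^4)$, they contribute $O(1/s)$.

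At the remaining points, $t+c\ge s/2$ and $u^2\le rQ\le s^{3/2}$. Hence, $\lambda_{11}$ and $\lambda_{22}$ are at least $s/8-s^{3/4}$, and $\eta(\lambda_{11},\lambda_{22})=1$ in a neighborhood. Write $(x,y)=(\lambda_{12},\lambda_{21})$. The product rule and parts (b) and (c) of Lemma 7 give

$$\begin{aligned}\mathcal D^*\phi&=\eta_x\,(1-\partial_{21})\psi+\eta_y\,(1-\partial_{12})\psi-\eta_{xy}\psi\\&\ge\Bigl(\frac{\eta_x+\eta_y}4-\eta_{xy}\Bigr)\psi .\end{aligned}$$

Now $x+y=(t-c)/2$. By Lemma 8, the negative part is at most $O(1/s)\,\psi\,\mathbf 1\{0\le t-c\le36\}$. The law of $t$ in Lemma 7(a) does not depend on $c$, so

$$\int_{|c|<r}\psi\,\mathbf 1\{0\le t-c\le36\}\le36 .$$

These points therefore also contribute $O(1/s)$. Combining this with (4.3), we get

$$\int|\mathcal D^*\phi|\le8+O(1/s). \tag{4.4}$$

The theorem follows on substituting (4.2) and (4.4) into (4.1). □

**Corollary 9** *Every matrix-valued one-period estimator satisfies*

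$$\sup_{\Theta_s}\|\beta\|_1\ge4B(s)\ge s-\sqrt{8s/\pi}-O(1).$$

*For the zero matrix, this supremum equals $s$.*

**Proof.** Restrict to matrices supported on a $2\times2$ block. By (1.4), the estimator

$$\frac{N+\delta_{11}+\delta_{22}-\delta_{12}-\delta_{21}}4+\frac U2$$

of $\lambda_{11}$ has bias $(\beta_{11}+\beta_{22}-\beta_{12}-\beta_{21})/4$, which is at most $\|\beta\|_1/4$ in absolute value. □

## 5 An Estimator That Attains the Bound

In this section, we show that Theorem 6 cannot be improved. After merging channels as in Lemma 5(a), we may again assume that the table is $2\times2$. Let $\gamma=1-2/\sqrt N$ if $N\ge4$, and let $\gamma=0$ otherwise. Define

$$G(x)=x+\gamma\min(x,N-x),\qquad \delta^*=\frac{N+G(|U|)-G(|V|)}4+\frac U2 .$$

Note that $\delta^*$ does not use $s$.

**Theorem 10** *The estimator $\delta^*$ always lies within the Duncan–Davis bounds [4],*

$$\max(0,X_1+Z_1-N)\le\delta^*\le\min(X_1,Z_1), \tag{5.1}$$

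*and*

$$\sup_{\Theta_s}|\mathbf E_\Lambda\delta^*-\lambda_{11}|\le\frac s4-\sqrt{\frac s{2\pi}}+O(1).$$

**Proof.** The interval in (5.1) has midpoint $(N+|U|-|V|)/4+U/2$ and half-length $(N-|U|-|V|)/4$. The function $\min(x,N-x)$ is $1$-Lipschitz and takes the same value at $|V|$ and at $N-|V|$. Its values at $|U|$ and $|V|$ therefore differ by at most $N-|U|-|V|$, which proves (5.1).

Now put $A=Y_{11}+Y_{22}$ and $A'=N-A$. Since $Y_{11}=(A+U)/2$ and $G(|V|)\le(1+\gamma)A'$, we have

$$4(Y_{11}-\delta^*)=N-2A'+G(|V|)-G(|U|)\le N-(1-\gamma)A'-G(|U|). \tag{5.2}$$

Condition on $A$ and $A'$, and suppose that $N\ge4$. Then $U$ is a sum of $A$ independent, identically distributed signs. Let $S_A$ be a sum of $A$ fair signs. If the signs in $U$ are nondegenerate, the ratio $\mathbf P(|U|=k)/\mathbf P(|S_A|=k)$ is proportional to $\cosh(k\theta)$ for some $\theta$, and so it is nondecreasing in $k$. If they are degenerate, then $|U|=A$. In either case, $|U|$ stochastically dominates $|S_A|$.

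The function $G$ is nondecreasing, and

$$G(x)=(1+\gamma)x-\gamma(2x-N)^+\ge(1+\gamma)x-x^2/N .$$

Stirling's formula gives $\mathbf E|S_A|=\sqrt{2A/\pi}+O(1)$, while $\mathbf ES_A^2=A\le N$. Since $\sqrt A\ge A/\sqrt N$, it follows that

$$\mathbf E[G(|U|)\mid A,A']\ge2\sqrt{2A/\pi}-O(1)\ge2\sqrt{2/\pi}\Bigl(\sqrt N-\frac{A'}{\sqrt N}\Bigr)-O(1).$$

We substitute this into (5.2). Because $1-\gamma=2/\sqrt N$, the net coefficient of $A'$ is negative, and so

$$4\,\mathbf E[Y_{11}-\delta^*\mid A,A']\le N-2\sqrt{2N/\pi}+O(1).$$

This bound holds trivially when $N<4$.

For $t>0$, we have $\sqrt t-\mathbf E\sqrt N\le\mathbf E|N-t|/\sqrt t\le1$. Hence, for all $t\le s$,

$$4(\lambda_{11}-\mathbf E\delta^*)\le t-2\sqrt{2t/\pi}+O(1)\le s-2\sqrt{2s/\pi}+O(1).$$

Finally, $4(\delta^*-Y_{11})=N-2A+G(|U|)-G(|V|)$. The same argument, with $(A,U)$ and $(A',V)$ exchanged, therefore bounds the bias in the other direction. □

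**Remark:** In the $2\times2$ case, (5.1) says that $\delta^*$ is the mean of a weighted coin toss between the two extreme tables, both of which are EM fixed points. The randomly permuted northwest-corner rule of [12] tosses a fair coin, which corresponds to $\gamma=0$. At $\Lambda=\mathrm{diag}(s/2,s/2)$, that rule has absolute bias

$$\frac{s-\mathbf E|U|}4=\frac s4-\frac12\sqrt{\frac s{2\pi}}+O(1).$$

Thus, it obtains at most half of the possible second-order gain.

## 6 An Example

The measures in Lemma 5(c) came from the Hahn–Banach theorem. Here we give an explicit indistinguishable pair, which is useful at moderate traffic levels.

Fix $0<h<s/2$ and put $H=s-2h$. Let $I_0$ and $I_1$ be the modified Bessel functions, and let the angle $\theta$ have density $e^{h\cos\theta}/(2\pi I_0(h))$. Let $\mu$ be the law of the $2\times2$ matrix with coordinates

$$t=H+h+h\cos\theta,\qquad c=H\cos\theta,\qquad u=0,\qquad v=\sqrt{hH}\,\sin\theta .$$

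Let $\mu'$ be the law of the same matrix with its columns exchanged.

**Theorem 11** *The measures $\mu$ and $\mu'$ are supported on $\Theta_s$ and are indistinguishable. For every $s>0$ and $0<h<s/2$,*

$$\frac{s-2h}4\cdot\frac{I_1(h)}{I_0(h)}\ \le\ B(s)\ \le\ \frac{s-1+e^{-s}}4 .$$

*In particular, $B(s)$ lies between two positive constant multiples of $\min(s,s^2)$.*

**Proof.** Clearly $t\le s$ and $t+c=(H+h)(1+\cos\theta)\ge0$. Also,

$$t-c-2|v|=H+h-(H-h)\cos\theta-2\sqrt{hH}\,|\sin\theta|\ge0$$

by the Cauchy–Schwarz inequality. By (1.4), the matrix lies in $\Theta_s$.

Given $\Lambda$, the generating function of $(X,Z)$ is $\exp(\sum\lambda_{ij}x_iy_j-t)$. We have $\sum\lambda_{ij}x_iy_j=ta_t+ca_c+ua_u+va_v$, where

$$a_t,a_c=\frac{(x_1\pm x_2)(y_1\pm y_2)}4,\qquad a_u=\frac{x_1y_1-x_2y_2}2,\qquad a_v=\frac{x_1y_2-x_2y_1}2 .$$

When we average over $\theta$, its density cancels the variable part of $e^{-t}$. The generating function under $\mu$ is therefore

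$$\frac{e^{(H+h)(a_t-1)}}{I_0(h)}\;I_0\Bigl(\sqrt{(ha_t+Ha_c)^2+hHa_v^2}\Bigr).$$

Under $\mu'$, the expression under the root becomes $(ha_t-Ha_c)^2+hHa_u^2$. The two expressions agree because $4a_ta_c=a_u^2-a_v^2$.

The means of $\lambda_{11}$ under $\mu$ and $\mu'$ differ by $\frac H2\mathbf E\cos\theta=\frac H2I_1(h)/I_0(h)$. The lower bound now follows from Lemma 5(c).

For the upper bound, use $X_1Z_1/N$, defined to be $0$ when $N=0$. Let $P=\Lambda/t$. Given $N\ge1$, the table is multinomial, and

$$\mathbf E[X_1Z_1/N-Y_{11}\mid N]=-(N-1)\det P.$$

Since $|\det P|\le1/4$ and $\mathbf E(N-1)^+=t-1+e^{-t}$, which increases with $t$, the bound follows. For the last assertion, take $h=s/4$. □

For a numerical illustration, take $s=20$, which is the order of the counts per signal cycle mentioned in [12]. With $h=2.5$, the mean OD matrices under $\mu$ and $\mu'$ are approximately

$$\begin{bmatrix}7.72&1.98\\1.98&7.72\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1.98&7.72\\7.72&1.98\end{bmatrix}.$$

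Consider two intersections that draw their OD matrices afresh in each cycle, one from $\mu$ and the other from $\mu'$. Their dominant routes are opposite, yet their sequences of counts have exactly the same distribution. In particular, $B(20)>2.86$.

**Remark:** The agreement of the two generating functions is an instance of Ásgeirsson's mean value theorem [1]; see [3] for its extension to general conics. The general principle that a differential equation for a kernel obstructs the identification of its mixtures is studied in [8].

## 7 Concluding Remarks

We have determined, up to a bounded error, the least worst-case bias with which an entry of a Poisson OD matrix can be estimated from one period of counts. For a constant matrix, this bias is the price of processing each period separately. It can be avoided by pairing periods, and our bound does not cover schemes in which the current estimate depends on earlier ones. For a matrix that varies arbitrarily, Theorem 4 shows that no scheme avoids it.

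It matters that the total rate is only bounded and not known exactly. If $t=|\Lambda|$ is known, then $e^tX_iZ_j\mathbf 1\{N=1\}$ is unbiased, although its second moment is $\lambda_{ij}e^t$.

One question remains open. For tables larger than $2\times2$, applying $\delta^*$ to each entry need not reproduce the observed margins. The independence table does reproduce them, and it attains the first term of (1.3). We do not know whether, for larger tables, a nonnegative estimator with the observed margins can attain the second term in all entries at once.
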